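\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}{\mathbb{C}^n}
\newcommand{\Pk}{\mathcal{P}_{k-1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title[Constants in higher order coercive inequalities]{Asymptotics of optimal constants in higher order coercive inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal constant in the $q$-Poincar\'e inequality of order $k$ for a fixed probability measure $e^{-U}d\lambda$ on $\R^n$ and $1\le q<\infty$. Under Adams' regularity condition and $|\nabla U|\to\infty$, it decays faster than any geometric sequence in $k$. For every log-concave measure it is given, up to a factor polynomial in $k$, by testing on complex exponentials. We deduce its exact $k$-th root asymptotics for a class of potentials with convex homogeneous leading part.
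\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Coercive inequalities with higher derivatives for a probability measure $d\mu=e^{-U}d\lambda$ on $\R^n$ go back to Rosen \cite{R} and Adams \cite{A}, whose bounds contain terms of lower order. Wang and Zegarlinski \cite{WZ} made them tight by proving the higher order Poincar\'e inequality
\begin{equation}\label{PI}\tag{PI$_{k,q}$}
\inf_{P\in\Pk}\mu|f-P|^q\le c_{k,q}\sum_{|\alpha|=k}\mu|\nabla^\alpha f|^q ,
\end{equation}
where $\Pk$ is the space of polynomials of degree less than $k$. They assume that $1<q<\infty$, that $U$ satisfies Adams' regularity condition and that $|\nabla U|\to\infty$. Their estimate of the constant is geometric in $k$, and they observe that they know the optimal constants only in the Gaussian case \cite[Theorems 4 and 5]{WZ}. The iteration behind this estimate was carried over to nilpotent Lie groups in \cite{BWZ}. In this paper $c_{k,q}$ is the optimal constant, and we determine how $\gamma_k\equiv c_{k,q}^{1/q}$ depends on $k$.

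On the line one can iterate the Jackson--Favard inequalities of Freud, Levin and Lubinsky, see \cite{L}. For $U=|x|^p$, $p>1$, this gives $\gamma_k^{1/k}=O(k^{1/p-1})$. In several variables the iteration is obstructed, because approximants of the partial derivatives of $f$ need not be derivatives of one polynomial. The closest recent result is the sharp dimension free Jackson inequality of Bizeul and Klartag \cite{BK}, which concerns strongly log-concave measures, $q=2$ and one derivative. For Lebesgue measure on bounded domains, upper bounds of any order can be found in \cite{DS}, \cite{V}. For the related problem with Dirichlet conditions and $q=2$, large order asymptotics are known on intervals, balls and boxes \cite{BW}, \cite{BF}.

First we show that the geometric bound is not sharp for any of the measures of \cite[Theorem 4]{WZ}. Under a weaker, one sided condition on $U$, and for all $1\le q<\infty$, Theorem \ref{T1} gives
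\[
\gamma_k^{1/k}=O(R_k/k)\longrightarrow0,\qquad\text{where}\quad R_k\inf_{|x|\ge R_k}|\nabla U(x)|=qk .
\]
No convexity is assumed. If $U$ is also convex, this order is exact. The same upper bound holds in the tight Orlicz--Sobolev inequalities with a fixed Orlicz function.

Such estimates leave an undetermined factor $C^k$ in $\gamma_k$. Our main result, Theorem \ref{T2}, removes it for log-concave measures. For every such measure and every $1\le q<\infty$, the functions $e^{\zeta\cdot x}$, $\zeta\in\Cn$, are extremal in \eqref{PI} up to a factor polynomial in $k$.

Finally we compute. If $n\ge2$ and $U$ is a convex nondecreasing function of $|x|^2$, then $\gamma_k$ equals
\[
\frac{(n/2)^{k/2}}{k!}\,\big(\mu|x|^{kq}\big)^{1/q}
\]
up to a polynomial factor (Theorem \ref{T3}). Next let $U$ be an Adams regular, possibly nonconvex, potential which is asymptotic to a positive convex function $V$, homogeneous of degree $p>1$, and which satisfies $|\nabla U|\ge c|x|^{p-1}$ at infinity. Then $k^{1-1/p}\gamma_k^{1/k}$ converges to $q^{1/p}\Lambda(V)$, where $\Lambda(V)$ is the best constant in a weighted Schwarz lemma (Theorem \ref{T4}). To our knowledge, in several variables even the existence of this limit is new outside the Gaussian case. All these results concern a fixed measure. They are not dimension free, and we do not identify the polynomial factors.

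The first part combines averaged Taylor polynomials \cite{DS} with a drift condition in the spirit of \cite{HZ}, \cite{BBCG}. In the second, duality turns \eqref{PI} into a division problem for entire functions, as in the fundamental principle of Ehrenpreis \cite{E}. We solve it by iterating Skoda's theorem \cite{S}, an idea which goes back to \cite{BS}. The work here is to keep every loss polynomial in $k$ and to recover the same measure on both sides of the inequality.

\section{Adams Condition and Taylor Polynomials}

Let $\lambda$ be the Lebesgue measure, $d\mu=e^{-U}d\lambda$ a probability measure on $\R^n$, and $1\le q<\infty$. We write $\|\cdot\|_q$ for the norm of $L_q(\mu)$ and $\|\cdot\|_{L_q(S)}$ for the norm of $L_q(S,\lambda)$, omitting $S$ when $S=\R^n$. On vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and $\ell_\infty$ norms. The closed Euclidean ball of radius $R$ about the origin is $B_R$, and $B\equiv B_1$.

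The letters $A,c$ denote positive constants which may depend on $\mu$ and $q$, while $N$ and $C_n$ depend only on $n$. They may change from line to line, and never depend on $k$ or $f$. We write
\[
a_k\approx b_k\qquad\text{if}\qquad A^{-1}k^{-N}\le a_k/b_k\le Ak^N\quad\text{for all }k\ge1 .
\]

In \eqref{PI} we take all complex valued $f\in C^\infty(\R^n)$ with finite right hand side. The inequality then extends to the Sobolev spaces of \cite{WZ} by closure. Restricting to real functions changes $\gamma_k$ by a factor of at most $2$. Put
\[
D_kf\equiv\max_{|\alpha|=k}|\nabla^\alpha f|,\qquad e_\zeta(x)\equiv e^{\zeta\cdot x},
\]
where the dot product is bilinear. To bound $\gamma_k$ from above it suffices to bound $\inf_P\|f-P\|_q$ by a multiple of $\|D_kf\|_q$.

\begin{definition}
The constant of order $k$ for exponentials is
\[
\kappa_k\equiv\sup\Big\{\frac{\inf_{P\in\Pk}\|e_\zeta-P\|_q}{|\zeta|_\infty^k\,\|e_\zeta\|_q}\ :\ \zeta\in\Cn\setminus\{0\},\ e_\zeta\in L_q(\mu)\Big\}.
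\]
\end{definition}

Since $D_ke_\zeta=|\zeta|_\infty^k|e_\zeta|$, we have
\begin{equation}\label{triv}
\kappa_k\le(k+1)^n\gamma_k .
\end{equation}
Neither constant depends on the normalisation of $\mu$ or changes under translations. A dilation by $s$ multiplies both by $s^k$. A bounded perturbation of $U$ changes both by factors bounded above and below uniformly in $k$.

\medskip
\noindent\textbf{Regularity Conditions.} Adams' condition on a twice differentiable $U$ is that, for some $\varepsilon,C>0$,
\begin{equation}\label{ARC}\tag{ARC}
\sum_{|\alpha|=2}|\nabla^\alpha U|\le C(1+|\nabla U|)^{2-\varepsilon}.
\end{equation}
We will use the following.

\medskip
\noindent\textbf{Assumption (H).} \emph{$U$ is locally bounded, has a locally Lipschitz gradient outside a ball, and $|\nabla U(x)|\to\infty$ as $|x|\to\infty$. For some $\theta\in(0,\frac14]$,
\[
\dv\frac{\nabla U}{|\nabla U|^2}\le1-\theta\qquad\text{a.e. outside a ball.}
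\]}

This divergence is at most $C_n|\nabla^2U|/|\nabla U|^2$. Hence \eqref{ARC} and $|\nabla U|\to\infty$ imply (H) with $\theta=\frac14$. The converse fails: on the line (H) holds for every convex $U\in C^2$ with $|U'|\to\infty$, however large $U''$ is.

\medskip
\noindent\textbf{Taylor Polynomials.} Let $T_yf$ be the Taylor polynomial of $f$ at $y$ of degree $k-1$. Along a $C^1$ curve $z(t)$ the derivative of $T_{z(t)}f(x)$ telescopes to a term containing only derivatives of order $k$, which gives
\begin{equation}\label{taylor}
\Big|\frac d{dt}T_{z(t)}f(x)\Big|\le\frac{|x-z(t)|_1^{k-1}}{(k-1)!}\,|z'(t)|_1\,D_kf(z(t)).
\end{equation}
Set $\Pi_kf\equiv\lambda(B)^{-1}\int_BT_yf\,dy$ and $\Pi_0\equiv0$. Then
\begin{equation}\label{comm}
\nabla^\alpha\Pi_kf=\Pi_{k-|\alpha|}\nabla^\alpha f\qquad(|\alpha|\le k).
\end{equation}

\begin{lemma}\label{Lray}
Let $K\supset B$ be convex, and let $S\subset K$, $w\ge0$ and $\omega\ge0$ be measurable. Suppose that $w(x)\le\omega(|x-z|_1)\,w(z)$ whenever $x\in S$, $y\in B$ and $z\in[x,y]$. Then
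\[
\|w(f-\Pi_kf)\|_{L_q(S)}\le C_n\int_0^\infty\frac{v^{k-1}(1+v)^{n-1}}{(k-1)!}\,\omega(v)\,dv\ \|wD_kf\|_{L_q(K)} .
\]
\end{lemma}

\begin{proof}
By \eqref{taylor} on the segments $[x,y]$, we have $w|f-\Pi_kf|\le\mathcal K(1_KwD_kf)$ on $S$, where
\[
\mathcal Kg(x)\equiv\frac1{\lambda(B)}\int_B\int_0^{|x-y|_1}\frac{v^{k-1}\omega(v)}{(k-1)!}\,g\Big(x-v\frac{x-y}{|x-y|_1}\Big)dv\,dy .
\]
The required bound for $\mathcal K$ is clear on $L_\infty$. For fixed $y,v$ let $z$ be the argument of $g$. Polar coordinates about $y$ give $dx=(1+v/|z-y|_1)^{n-1}dz$. The average of this factor over $y\in B$ is at most $C_n(1+v)^{n-1}$. This proves the bound on $L_1$, and hence on $L_q$ by interpolation.
\end{proof}

We also need the standard growth estimate
\begin{equation}\label{growth}
|P(x)|\le C_n^k(1+|x|)^k\|P\|_{L_1(B)}\qquad(P\in\Pk),
\end{equation}
which follows by expanding $P$ in products of Legendre polynomials on a cube inside $B$. The next lemma provides a first lower bound.

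\begin{lemma}\label{Llow}
If $x_0\ne0$ and $U\le b$ on $[0,x_0]+B_{1/2}$, then
\[
\kappa_k\ge c\,e^{-b/q}\Big(\frac{|x_0|_1}{\pi k}\Big)^k .
\]
\end{lemma}

\begin{proof}
Let $h=x_0/k$ and choose $\zeta\in i\R^n$ with $\zeta\cdot h=i\pi$ and $|\zeta|_\infty=\pi/|h|_1$. For $P\in\Pk$ the $k$-th difference of $e_\zeta-P$ with step $h$ equals $(-2)^ke_\zeta$. Taking norms in $L_q(B_{1/2})$ gives $2^k\lambda(B_{1/2})^{1/q}\le2^ke^{b/q}\|e_\zeta-P\|_q$, while $\|e_\zeta\|_q=1$.
\end{proof}

\section{Decay of Poincar\'e Constants of Higher Order}

Assume (H). For large $R$ the function
\[
\eta(R)\equiv\inf_{|x|\ge R}|\nabla U(x)|
\]
is positive, continuous and nondecreasing, and it tends to infinity. So for large $k$ the equation $R_k\,\eta(R_k)=qk$ defines $R_k$, and we have $R_k\to\infty$ and $R_k/k\to0$.

\begin{theorem}\label{T1}
Suppose (H) holds and $1\le q<\infty$. Then \eqref{PI} holds for every $k$, and for large $k$
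\begin{equation}\label{eT1}
\|f-\Pi_kf\|_q\le Ak^{n+1}\Big(\frac{e\sqrt n}{\theta}\,\frac{R_k}k\Big)^k\|D_kf\|_q .
\end{equation}
In particular $c_{k,q}^{1/k}\to0$. If $U$ is also convex, then
\[
\frac1{11}\le\liminf_{k\to\infty}\frac{k\,\gamma_k^{1/k}}{R_k}\le\limsup_{k\to\infty}\frac{k\,\gamma_k^{1/k}}{R_k}\le\frac{e\sqrt n}\theta .
\]
\end{theorem}

We deduce this from the following proposition, whose second bound will be needed in Section \ref{Sasy}.

\begin{proposition}\label{Pflow}
Under (H) there are $R_0,A$ such that for all $k\ge1$ and $R\ge R_0$, with $\eta=\eta(R)$,
\begin{align}
\|f-\Pi_kf\|_q&\le Ak^n\,e^{4\theta R\eta/q}\Big(\frac{q\sqrt n}{\theta\eta}\Big)^{k-1}\|D_kf\|_q ,\label{flow1}\\
\|1_{\{|x|\ge2R\}}(f-\Pi_kf)\|_q&\le Ak^n\Big(\frac{5q\sqrt n}{\theta\eta}\Big)^{k-1}\|D_kf\|_q .\label{flow2}
\end{align}
\end{proposition}

\begin{proof}
We move the base point of the Taylor polynomial down the gradient of $U$ and stop it at a random time. Take a ball outside which $\nabla U\neq0$ and the conditions in (H) hold. Let $0\le\chi\le1$ be smooth, zero near this ball, and equal to $1$ outside a larger ball $B_{R_0}\supset B$. The field $Y\equiv\chi\nabla U/|\nabla U|^2$ is bounded and locally Lipschitz. If $\Xi$ is a sufficiently large multiple of $1_{B_{R_0}}$, then
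\[
Y\cdot\nabla U-\dv Y+\Xi\ge\theta\qquad\text{a.e.}
\]
Let $\varphi_t$ be the flow of $-Y$, and $m_t(x)\equiv\exp(-\int_0^t\Xi(\varphi_sx)ds)$. Liouville's formula gives, for a.e. $x$,
\[
e^{-U(\varphi_tx)}\det\nabla\varphi_t(x)\ge e^{\theta t}m_t(x)e^{-U(x)} .
\]
Since $m_t^q\le m_t$, a change of variables yields
\begin{equation}\label{contr}
\|m_t\cdot g\circ\varphi_t\|_q\le e^{-\theta t/q}\|g\|_q .
\end{equation}
Taking $g=1$ shows that $m_t\downarrow0$ a.e. Thus, for a.e. $x$, the function $-\partial_tm_t(x)$ is a probability density on $[0,\infty)$.

Let $F=f-\Pi_kf$ and $G(t)=T_{\varphi_tx}F(x)$, so that $G(0)=F(x)$. Averaging $|G(0)|\le|G(t)|+\int_0^t|G'|$ with this density, we get
\begin{equation}\label{stop}
|F(x)|\le\int_0^\infty m_t(x)\big(|G'(t)|+\Xi(\varphi_tx)|G(t)|\big)dt .
\end{equation}
Here $G'$ is bounded by \eqref{taylor}, and
\[
|G(t)|\le\sum_{j<k}\frac{|x-\varphi_tx|_1^j}{j!}\,D_jF(\varphi_tx).
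\]
Put $d=2\sqrt nR_0$. Use \eqref{comm} and Lemma \ref{Lray} with $w=1$, $S=K=B_{R_0}$ and $\omega=1_{[0,d]}$. As $U$ is bounded on $B_{R_0}$, we obtain
\[
\|\Xi\,D_jF\|_q\le Ak^n\frac{d^{\,k-1-j}}{(k-1-j)!}\|D_kf\|_q\qquad(j<k).
\]
Now suppose that $|x-\varphi_tx|_1\le\rho(t)$ for all $x$ in a set $S$. Let $d(t)=d$ if $\varphi_t(S)$ meets $B_{R_0}$, and $d(t)=0$ otherwise. By \eqref{contr}, \eqref{stop}, Minkowski's inequality and the binomial formula,
\begin{equation}\label{master}
\|1_SF\|_q\le Ak^n\int_0^\infty\frac{(\rho(t)+d(t))^{k-1}}{(k-1)!}e^{-\theta t/q}dt\ \|D_kf\|_q .
\end{equation}

Outside $B_R$ the speed of the flow is at most $1/\eta$. Considering the first and last visits to $B_R$ gives $|x-\varphi_tx|\le2R+t/\eta$. So for $S=\R^n$ we can take $\rho(t)+d(t)\le\sqrt n(4R+t/\eta)$. Substituting $t'=t+4R\eta$ in \eqref{master} proves \eqref{flow1}.

If $S=\{|x|\ge2R\}$, no trajectory from $S$ reaches $B_R$ before time $R\eta$. Before that time we can take $\rho(t)+d(t)=\sqrt n\,t/\eta$, and afterwards the preceding bound is at most $5\sqrt n\,t/\eta$. This proves \eqref{flow2}.
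\end{proof}

\begin{proof}[Completion of the Proof of Theorem \ref{T1}]
By \eqref{flow1} every $\gamma_k$ is finite. The choice $R=R_k$ gives \eqref{eT1}, because $4\theta\le1$.

Let $U$ be convex. Choose $x$ with $|x|\ge R_k$ and $|\nabla U(x)|=\eta(R_k)$. Then $U(x)-U(0)\le|x|\eta(R_k)$, so $x'=R_kx/|x|$ satisfies $U(x')\le U(0)+qk$. Hence $U\le qk/2+A$ on $[0,x'/2]+B_{1/2}$. Lemma \ref{Llow} gives $\kappa_k\ge c\,(R_k/(2\pi\sqrt e\,k))^k$. We conclude by \eqref{triv}, as $2\pi\sqrt e<11$.
\end{proof}

\noindent\textbf{Tight Orlicz--Sobolev Inequalities.} In \cite[Theorem 9]{WZ} the inequality \eqref{PI} serves to tighten the Orlicz bounds of \cite{A}. The resulting constants inherit the decay just proved.

\begin{corollary}
Suppose (H) holds, and that an Orlicz norm satisfies $\|g\|_\Phi\le A\sum_{|\alpha|\le m}\|\nabla^\alpha g\|_q$ for some fixed $m$ and all smooth $g$. Then for large $k$, with $A'$ independent of $k$ and $f$,
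\[
\|f-\Pi_kf\|_\Phi\le A'k^{n+m+1}\Big(\frac{e\sqrt n}{\theta}\,\frac{R_k}k\Big)^k\|D_kf\|_q .
\]
\end{corollary}

\begin{proof}
For $|\alpha|\le m$ apply \eqref{flow1} to $\nabla^\alpha f$, with order $k-|\alpha|$ and $R=R_k$, and use \eqref{comm}.
\end{proof}

\section{Division of Entire Functions}

We use the following case of \cite[Th\'eor\`eme 1]{S}, in which there are $n$ generators and Skoda's parameter equals $\frac{2n-1}{2n-2}$. Integrals in this section are over $\Cn$.

\medskip
\noindent\textbf{Skoda's Theorem.} \emph{Let $n\ge2$, let $\psi$ be plurisubharmonic on $\Cn$, and let $h,g_1,\dots,g_n$ be entire, with $|g|^2=\sum|g_i|^2$. If the right hand side below is finite, then $h=\sum g_ih_i$ with entire functions $h_i$ such that
\[
\sum_i\int|h_i|^2|g|^{-2n+1}e^{-\psi}\le(2n-1)\int|h|^2|g|^{-2n-1}e^{-\psi}.
\]}

Dividing by one coordinate at a time would cost a constant at every step, since $|\zeta|$ and $|\zeta|_\infty$ differ. We divide by high powers of the coordinates, so that only logarithmically many steps are needed.

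\begin{lemma}\label{Ldiv}
Let $H:\R^n\to\R$ be convex and $L$-Lipschitz, $L\ge1$, and let $\ell\ge1$ be an integer. If $h$ is entire and $|h(\zeta)|\le|\zeta|_\infty^\ell\,e^{H(\re\zeta)}$, then $h=\sum_{|\alpha|=\ell}\zeta^\alpha h_\alpha$ with entire functions satisfying
\[
|h_\alpha(\zeta)|\le C_n\,\ell^NL^n(1+|\zeta|)^{n+1}e^{H(\re\zeta)} .
\]
\end{lemma}

\begin{proof}
For $n=1$ take $h/\zeta^\ell$. For $n\ge2$ let $\psi_0=2H(\re\zeta)+\log(1+|\zeta|^2)$, and define
\[
I_j(u)\equiv\int|u|^2\,|\zeta|_\infty^{-2j-2n+1}e^{-\psi_0}.
\]
By assumption $I_\ell(h)\le\int|\zeta|_\infty^{1-2n}(1+|\zeta|^2)^{-1}=C_n$.

Suppose that $u$ is entire, $j\ge1$ and $I_j(u)<\infty$. The integer $a=\lfloor\frac{2j+2n-1}{2n+1}\rfloor$ satisfies $\frac j{2n+1}\le a\le j$. Apply Skoda's theorem with
\[
g_i=\zeta_i^a,\qquad\psi=\psi_0+\big(2j+2n-1-a(2n+1)\big)\log|\zeta|_\infty .
\]
The coefficient of the logarithm is nonnegative, so $\psi$ is plurisubharmonic. Since $|\zeta|_\infty^a\le|g|\le\sqrt n\,|\zeta|_\infty^a$, we obtain
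\[
u=\sum_i\zeta_i^au_i,\qquad\sum_iI_{j-a}(u_i)\le(2n-1)n^n\,I_j(u).
\]
Start from $h$ and $j=\ell$, and repeat this on every quotient. The index reaches $0$ after $J\le1+(2n+1)\log\ell$ steps, and there are then $n^J$ terms. Collecting equal monomials gives $h=\sum_{|\alpha|=\ell}\zeta^\alpha h_\alpha$ with $I_0(h_\alpha)\le C_n^J\le C_n\ell^N$. Finally, the submean inequality on the ball of radius $1/L$ about $\zeta$ gives
\[
|h_\alpha(\zeta)|^2\le C_nL^{2n}(1+|\zeta|)^{2n+1}e^{2H(\re\zeta)}I_0(h_\alpha).\qedhere
\]
\end{proof}

\section{Optimal Constants for Log-concave Measures}

\begin{theorem}\label{T2}
Let $U:\R^n\to(-\infty,\infty]$ be convex, with $\int e^{-U}d\lambda=1$, and let $1\le q<\infty$. There are $N=N(n)$ and $A=A(\mu,q)$ such that
\[
(k+1)^{-n}\,\kappa_k\le c_{k,q}^{1/q}\le Ak^N\kappa_k<\infty\qquad\text{for all }k\ge1 .
\]
\end{theorem}

The proof rests on an estimate on sublevel sets of $U$ and on a lower bound for $\kappa_k$ which accounts for the tail of $\mu$.

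\medskip
\noindent\textbf{Normalisation.} Recall that an integrable log-concave function with positive integral decays exponentially, so $U\ge c|x|-A$. Changing $U$ on a null set, we take it lower semicontinuous. After a translation and a dilation it is bounded on $B$, and then $\max(U,\sup_BU)$ is a bounded perturbation of $U$. We may therefore assume that $\mu$ is proportional to $w^qd\lambda$, where
\[
w=e^{-Q},\qquad Q\ge0\ \text{is convex and lower semicontinuous},\qquad Q=0\ \text{on }B .
\]
In particular
\begin{equation}\label{conv}
Q((1-s)x+sy)\le(1-s)Q(x)\qquad(y\in B,\ 0\le s<1).
\end{equation}
For $t\ge1$ define
\[
K_t\equiv\{Q\le t\},\qquad r_t\equiv\max_{K_t}|x|_1,\qquad\tau_t\equiv r_t/t .
\]
Then $1/t\le\tau_t\le A$. If $t<Q(x)<\infty$, then $tx/Q(x)\in K_t$. Hence
\begin{equation}\label{slope}
|x|_1\le\tau_t\,Q(x)\qquad(x\notin K_t).
\end{equation}
Constants in this section do not depend on $t$.

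\begin{proposition}\label{Pcore}
For $t\ge k\ge2n+3$,
\[
\inf_{P\in\Pk}\|w(f-P)\|_{L_q(K_t)}\le At^N\max(\kappa_k,\tau_t^k)\,\|wD_kf\|_{L_q(K_t)} .
\]
\end{proposition}

\begin{proof}
We may assume $\|wD_kf\|_{L_q(K_t)}\le1$. Put
\[
\mathcal E=\max(\kappa_k,\tau_t^k),\quad m=2n+2,\quad\ell=k-m,\quad\epsilon=\frac1{8t^3},\quad\Omega=(1-\epsilon)K_t ,
\]
and $H(y)=\max_{x\in\Omega}(x\cdot y-Q(x))$. The function $H$ is convex, nonnegative and $r_t$-Lipschitz. In the first three steps we prove
\begin{equation}\label{inner}
\inf_{P\in\Pk}\|w(f-P)\|_{L_q(\Omega)}\le At^N\mathcal E .
\end{equation}
By duality it suffices to bound $\int gf\,d\lambda$, where $g$ is supported in $\Omega$, annihilates $\Pk$, and $\|g/w\|_{L_{q'}}\le1$ with $q'$ the conjugate exponent.

\emph{Step 1. The Laplace transform.} Let $h(\zeta)=\int ge_\zeta\,d\lambda$ and $y=\re\zeta$. For all $\zeta$,
\[
|h(\zeta)|\le\|we_\zeta\|_{L_q(\Omega)}\le At^ne^{H(y)} .
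\]
Suppose $|\zeta|_\infty\le(1-1/k)/\tau_t$. For $x\in K_t$, comparison with $(1-\epsilon)x$ gives $y\cdot x-Q(x)\le H(y)+\epsilon t$. For $x\notin K_t$, \eqref{slope} gives $y\cdot x-Q(x)\le-|x|_1/(k\tau_t)$. Hence $\|we_\zeta\|_{L_q}\le At^ne^{H(y)}$. Since $g$ annihilates $\Pk$,
\[
|h(\zeta)|\le\inf_{P\in\Pk}\|w(e_\zeta-P)\|_{L_q}\le At^n\kappa_k|\zeta|_\infty^k\,e^{H(y)} .
\]
For the remaining $\zeta$ we have $\mathcal E|\zeta|_\infty^k\ge\frac14$. Therefore, on all of $\Cn$,
\[
|h(\zeta)|\le At^n\min(1,\mathcal E|\zeta|_\infty^k)\,e^{H(y)}\le At^{n+m}\,\mathcal E\,|\zeta|_\infty^\ell\,e^{H(y)} .
\]
The last inequality uses $\min(1,u)\le u^{\ell/k}$ and $\mathcal E^{-1/k}\le t$.

\emph{Step 2. Division.} By Lemma \ref{Ldiv}, $h=\sum_{|\alpha|=\ell}\zeta^\alpha h_\alpha$ with
\begin{equation}\label{halpha}
|h_\alpha(\zeta)|\le At^N\mathcal E\,(1+|\zeta|)^{n+1}e^{H(\re\zeta)} .
\end{equation}
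The Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{H} says that an entire function bounded by a polynomial in $|\zeta|$ times $\max_\Omega|e_\zeta|$ is the Laplace transform of a distribution supported in the compact convex set $\Omega$. As $Q\ge0$, it applies here. So $h_\alpha(\zeta)=\langle\mathcal T_\alpha,e_\zeta\rangle$ with $\mathcal T_\alpha$ supported in $\Omega$, and $g=\sum(-\nabla)^\alpha\mathcal T_\alpha$. Consequently
\begin{equation}\label{rep}
\int gf\,d\lambda=\sum_{|\alpha|=\ell}\langle\mathcal T_\alpha,\nabla^\alpha(f-\Pi_kf)\rangle .
\end{equation}

\emph{Step 3. Recovering the weight.} We have $\Omega+B_\epsilon\subset K_t$. Thus on $\Omega+B_{\epsilon/2}$ the subgradients of $Q$ have length at most $\Gamma\equiv2t/\epsilon$. Choose balls $B^i=x_i+B_{1/\Gamma}$ with $x_i\in\Omega$ and overlap at most $C_n$. Choose $\chi_i\in C_0^\infty(B^i)$ whose sum is $1$ near $\Omega$, with $|\nabla^\beta\chi_i|\le C_n\Gamma^{|\beta|}$ for $|\beta|\le m$. Let $y_i$ be a subgradient of $Q$ at $x_i$. Then
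\[
e^{H(y_i)-y_i\cdot x_i}=w(x_i)\le e\,w\qquad\text{on }B^i .
\]
For smooth $u$, Fourier inversion applied to $e_{-y_i}\chi_iu$ gives $\chi_iu=\int v_i(\xi)\,e_{y_i+i\xi}\,d\xi$, where
\[
|v_i(\xi)|\le C_n\Gamma^m(1+|\xi|)^{-m}e^{-y_i\cdot x_i}\sum_{|\beta|\le m}\|\nabla^\beta u\|_{L_1(B^i)} .
\]
Hence $\langle\mathcal T_\alpha,\chi_iu\rangle=\int v_i(\xi)h_\alpha(y_i+i\xi)\,d\xi$. Insert \eqref{halpha}, note that $m-(n+1)>n$, and sum over the balls. We get
\[
|\langle\mathcal T_\alpha,u\rangle|\le At^N\mathcal E\sum_{|\beta|\le m}\|w\nabla^\beta u\|_{L_1(K_t)} .
\]
Take $u=\nabla^\alpha(f-\Pi_kf)$. By \eqref{comm}, $\nabla^\beta u=(1-\Pi_{m-|\beta|})\nabla^{\alpha+\beta}f$. By \eqref{conv}, Lemma \ref{Lray} applies with $S=K=K_t$ and $\omega=1_{[0,2r_t]}$. The order is at most $m$, so together with H\"older's inequality it bounds the last sum by $At^N$. Now \eqref{rep} proves \eqref{inner}.

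\emph{Step 4. The layer $K_t\setminus\Omega$.} Let $\sigma=4k^2\epsilon\le1/(2t)$. For a polynomial $p$ of one variable and degree less than $k$, Markov's inequality gives $\max|p'|\le2k^2\sigma^{-1}\max|p|$ on $[1-\sigma,1]$. It follows that $|p(1)|\le2\max_{[1-\sigma,1-\epsilon]}|p|$. By the Hahn--Banach theorem there is a measure $\nu$ on $[1-\sigma,1-\epsilon]$, of total variation at most $2$, with $p(1)=\int p\,d\nu$ for all such $p$.

Let $P$ attain the infimum in \eqref{inner}, let $F=f-P$, and let $x\in K_t$. Taking for $p$ the Taylor polynomial of $s\mapsto F(sx)$ at $1-\sigma$, we find
\[
|F(x)|\le\int|F(sx)|\,d|\nu|(s)+\frac{3\sigma^{k-1}r_t^k}{(k-1)!}\int_{1-\sigma}^1D_kf(sx)\,ds .
\]
Since $w(x)\le w(sx)$ and $s\ge\frac12$, Minkowski's inequality gives
\[
\|wF\|_{L_q(K_t)}\le2^n\big(2\|wF\|_{L_q(\Omega)}+3(\sigma r_t)^k\big).
\]
As $\sigma r_t\le\tau_t$, the proposition follows.
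\end{proof}

\begin{lemma}\label{Ltail}
We have $\kappa_k\ge c\,(2\pi k)^{-k}$ for all $k$. For large $k$ and $t=k^6$ we also have $\kappa_k\ge c\,\tau_t^k$.
\end{lemma}

\begin{proof}
The first bound is Lemma \ref{Llow} with $|x_0|=\frac12$. For the second we may therefore assume $\tau_t\ge1/(2\pi k)$. Choose $x_0\in K_t$ and $u\in\{-1,1\}^n$ with $u\cdot x_0=r_t$, and put
\[
Z(s)=\|we_{su}\|_{L_q},\qquad s^*=(1+1/k)/\tau_t\le4\pi k .
\]
On $\frac12(x_0+B)$ we have $s^*u\cdot x-Q(x)\ge t/(2k)-Ak$. So $Z(0)<e^{k^4}<Z(s^*)$ for large $k$. The map $Z:[0,\infty)\to(0,\infty]$ is continuous. Indeed, it is lower semicontinuous by Fatou's lemma, and it is finite and continuous near any point where it is finite, by the exponential decay of integrable log-concave functions. Hence $Z(s)=e^{k^4}$ for some $s\in(0,s^*)$.

Let $\zeta=su$ and $S=\{\zeta\cdot x\ge k^3\}$. Then
\[
\|we_\zeta\|_{L_q(S)}\ge Z(s)-Ae^{k^3}\ge Z(s)/2 .
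\]
For $x\in S$ we have $|x|_1\ge k^2/(4\pi)$, and so $Q(x)\ge ck^2$. By \eqref{conv}, for large $k$ the points $x_j=(1-\frac j{2k})x$, $0\le j\le k$, satisfy $w(x)\le k^{-j}w(x_j)$. Moreover, for $P\in\Pk$,
\[
\sum_{j=0}^k(-1)^j\binom kj(e_\zeta-P)(x_j)=e_\zeta(x)\big(1-e^{-\zeta\cdot x/(2k)}\big)^k\ge\tfrac12e_\zeta(x).
\]
Multiply by $w(x)$ and take norms on $S$. This gives
\[
Z(s)/4\le2^n(1+1/k)^k\,\|w(e_\zeta-P)\|_{L_q} .
\]
Thus $\kappa_k\ge c\,s^{-k}\ge c\,\tau_t^k$.
\end{proof}

\begin{proof}[Completion of the Proof of Theorem \ref{T2}]
The lower bound is \eqref{triv}. Let $\|wD_kf\|_{L_q}\le1$ and $\tau'=\tau_t+\sqrt n/t$. For $x\notin K_t$ and $y\in B$, \eqref{slope} gives $|x-y|_1\le\tau'Q(x)$. So by \eqref{conv}, Lemma \ref{Lray} applies with $S=K_t^c$, $K=\R^n$ and $\omega(v)=e^{-v/\tau'}$. For all $k,t\ge1$ it yields
\begin{equation}\label{tail}
\|w(f-\Pi_kf)\|_{L_q(K_t^c)}\le Ak^n(\tau_t+\sqrt n/t)^k .
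\end{equation}
Taking $t=1$, and using Lemma \ref{Lray} also on $K_1$, we get
\begin{equation}\label{crude}
\|w(f-\Pi_kf)\|_{L_q}\le A^k .
\end{equation}
Thus all $\gamma_k$ and $\kappa_k$ are finite and positive, and it remains to treat large $k$.

Let $t=k^6$. By Proposition \ref{Pcore} and Lemma \ref{Ltail}, some $P\in\Pk$ satisfies
\[
\|w(f-P)\|_{L_q(K_t)}\le Ak^N\kappa_k .
\]
The two bounds of Lemma \ref{Ltail} give $\tau'\le(A\kappa_k)^{1/k}(1+Ak^{-5})$. So the right hand side of \eqref{tail} is at most $Ak^n\kappa_k$.

It remains to estimate $P-\Pi_kf$ outside $K_t$. By \eqref{crude}, its norm in $L_1(B)$ is at most $Ak^N\kappa_k+A^k\le(Ak)^k\kappa_k$. Outside $K_t$ we have $1+|x|\le AQ(x)$, and $u^ke^{-u/2}\le t^ke^{-t/2}$ for $u\ge t$. Hence \eqref{growth} gives
\[
\|w(P-\Pi_kf)\|_{L_q(K_t^c)}\le(Akt)^ke^{-t/2}\,\|w^{1/2}\|_{L_q}\,\kappa_k\le A\kappa_k .
\]
Adding the three estimates finishes the proof.
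\end{proof}

\begin{remark}
Polynomials of degree $k$, which are extremal for the Gaussian measure and $q=2$, cannot replace the exponentials in Theorem \ref{T2}. Take $q=2$ and $d\mu=dx/(2\cosh\frac{\pi x}2)$ on the line. The monic orthogonal polynomials satisfy $xp_k=p_{k+1}+k^2p_{k-1}$, so $\|p_k\|_2=k!$, and polynomials of degree $k$ only give $\gamma_k\ge1$. As $s\uparrow\pi/4$, the norm of $e^{sx}$ tends to infinity while its projection on $\Pk$ stays bounded. Hence $\gamma_k\ge(4/\pi)^k$.
\end{remark}

\section{Asymptotics of the Constants}\label{Sasy}

\noindent\textbf{Radial Potentials.} For the following class the supremum defining $\kappa_k$ can be evaluated.

\begin{theorem}\label{T3}
Let $n\ge2$ and $1\le q<\infty$. Suppose that $U$ is a convex nondecreasing function of $|x|^2$, with values in $(-\infty,\infty]$. Then
\[
c_{k,q}^{1/q}\approx\frac{(n/2)^{k/2}}{k!}\big(\mu|x|^{kq}\big)^{1/q} .
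\]
\end{theorem}

\begin{proof}
Let $\zeta_j=e^{i\pi j/n}$ and $f=(\zeta\cdot x)^k/k!$, so that $D_kf=1$. Since $\zeta\cdot\zeta=0$ and $|\zeta|^2=n$, in suitable orthonormal coordinates $\zeta\cdot x=\sqrt{n/2}\,(x_1'+ix_2')$. The projection on the $k$-th Fourier mode for rotations of this plane is a contraction of $L_q(\mu)$. It fixes $f$ and annihilates $\Pk$. Hence
\[
\inf_{P\in\Pk}\|f-P\|_q=\|f\|_q\ge ck^{-n}\frac{(n/2)^{k/2}}{k!}\big\||x|^k\big\|_q ,
\]
where we restricted the integral to the cone $|x_1'+ix_2'|\ge(1-\frac1{2k})|x|$. This proves the lower bound.

For the upper bound it suffices, by Theorem \ref{T2}, to estimate $\kappa_k$ for $k\ge2$. Take $U$ lower semicontinuous, and put $Q=(U-U(0))/q$ and $w=e^{-Q}$. Write $Q(r)$ for the value of $Q$ on the sphere of radius $r$. Let $r$ maximise $r^ke^{-Q(r)}$, and set
\[
b=\frac k{2r^2},\qquad\rho=\frac{\sqrt2\,k}r .
\]
Convexity in $|x|^2$ and maximality give $Q(x)\ge Q(r)+b(|x|^2-r^2)$. At $x=0$ this reads $Q(r)\le k/2$. It follows that $Q(x)\le b|x|^2$ on $B_r$ and that $r\le Ak$. Also $r\ge c$, by comparison with a fixed radius. With $y=\re\zeta$ we obtain
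\begin{align}
\|we_\zeta\|_{L_q}&\le Ak^n\exp\Big(\frac k2-Q(r)+\frac{|y|^2}{4b}\Big)&&(\zeta\in\Cn),\label{gup}\\
\|we_\zeta\|_{L_q}&\ge ck^{-n}\exp\Big(\frac{|y|^2}{8b}\Big)&&(|\zeta|\le\rho).\label{glow}
\end{align}
The first is a Gaussian integral. For the second, integrate over the ball of radius $r/(4k)$ about $y/(4b)$. This ball lies in $B_r$, and on it $y\cdot x-b|x|^2\ge3|y|^2/(16b)-1$.

Let $g$ annihilate $\Pk$, with $\|g/w\|_{L_{q'}}\le1$, and let $h(\zeta)=\int ge_\zeta\,d\lambda$. We have $2|y|^2=|\zeta|^2+\re(\zeta\cdot\zeta)$ and $\rho^2/(8b)=k/2$. So by \eqref{gup} the entire function $h(\zeta)e^{-\zeta\cdot\zeta/(8b)}$ is bounded by $Ak^ne^{k-Q(r)}$ for $|\zeta|\le\rho$. It vanishes to order $k$ at the origin. The Schwarz lemma, the inequality $\re(\zeta\cdot\zeta)\le|y|^2$ and \eqref{glow} give
\[
|h(\zeta)|\le Ak^{2n}e^{k-Q(r)}(|\zeta|/\rho)^k\,\|we_\zeta\|_{L_q}
\]
for $|\zeta|\le\rho$. For $|\zeta|>\rho$ the same bound follows from H\"older's inequality. By duality and $|\zeta|\le\sqrt n|\zeta|_\infty$,
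\[
\kappa_k\le Ak^{2n}(n/2)^{k/2}(e/k)^k\,r^ke^{-Q(r)} .
\]
Integration over the shell $(1-1/k)r\le|x|\le r$ shows that $r^ke^{-Q(r)}\le Ak\||x|^k\|_q$. Stirling's formula completes the proof.
\end{proof}

\noindent\textbf{Asymptotically Homogeneous Potentials.} Let $V:\R^n\to\R$ be convex, positive away from the origin, and positively homogeneous of degree $p>1$. Let $V^*(y)=\sup_x(x\cdot y-V(x))$. This function is continuous, and $(aV)^*(y)=V^*(a^{-1/p}y)$ for $a>0$.

\begin{definition}
An entire function $h$ is admissible of order $j\ge1$ if it vanishes to order at least $j$ at the origin and $|h(\zeta)|\le e^{jV^*(\re\zeta)}$ on $\Cn$. We denote by $\Lambda(V)$ the least constant such that
\[
|h(\zeta)|\le\big(\Lambda(V)\,|\zeta|_\infty\big)^j\,e^{jV^*(\re\zeta)}\qquad(\zeta\in\Cn)
\]
for all $j$ and all admissible $h$ of order $j$.
\end{definition}

The Schwarz lemma in the unit polydisc shows that $\Lambda(V)<\infty$. A small multiple of $\sinh\zeta_1$ is admissible of order one, so $\Lambda(V)>0$.

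\begin{theorem}\label{T4}
Let $V$ be as above. Suppose that $U$ satisfies (H), that $U(x)/V(x)\to1$ as $|x|\to\infty$, and that $|\nabla U(x)|\ge c|x|^{p-1}$ for large $|x|$. Then for every $1\le q<\infty$,
\[
\lim_{k\to\infty}k^{1-1/p}\,c_{k,q}^{1/(kq)}=q^{1/p}\Lambda(V).
\]
\end{theorem}

\begin{proof}
Write $a_k=k^{1/p-1}$ and $\Lambda=\Lambda(V)$.

\emph{Step 1. Lower bound.} Fix an admissible $h$ of order $j$ and a point $\zeta_0$ with $h(\zeta_0)\ne0$. Choose $\phi\in C_0^\infty(B)$ whose transform $\hat\phi(\zeta)=\int\phi e_\zeta\,d\lambda$ does not vanish at $\zeta_0$. In this step constants may depend on these choices. Let $l=j\lceil k/j\rceil$ and
\[
g(x)=\Big(\frac l{2\pi}\Big)^n\int_{\R^n}(h^{l/j}\hat\phi)(y+i\xi)\,e^{-l(y+i\xi)\cdot x}d\xi .
\]
We have $|\hat\phi(y+i\xi)|\le A(1+|\xi|)^{-n-1}e^{|y|}$, so by Cauchy's theorem $g$ does not depend on $y$. Take for $y$ a subgradient of $V$ at $x$. Since $|y|\le A(1+V(x))$, we obtain
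\[
|g(x)|\le Al^ne^{-(l-A)V(x)} .
\]
For large $k$, Fourier inversion gives $\int ge_{l\zeta}\,d\lambda=h(\zeta)^{l/j}\hat\phi(\zeta)$. In particular $g$ annihilates $\Pk$.

Fix $\delta\in(0,\frac14)$, and put $s=((1-2\delta)qk)^{1/p}$ and $\tilde w(x)=e^{-U(sx)/q}$. As $|U-V|\le\delta V+A_\delta$,
\[
(1-3\delta)kV-A_\delta\le-\log\tilde w\le(1-\delta)kV+A_\delta .
\]
Therefore, as $k\to\infty$,
\[
\|g/\tilde w\|_{L_{q'}}\le e^{o(k)},\qquad\|\tilde we_{l\zeta_0}\|_{L_q}\le\exp\big(kV^*((1-4\delta)^{-1/p}\re\zeta_0)+o(k)\big).
\]
Testing $\kappa_k$ on $e_{l\zeta_0/s}$, rescaling and pairing with $g$, we get
\[
\kappa_k\ge\Big(\frac s{l|\zeta_0|_\infty}\Big)^k\frac{|h(\zeta_0)|^{l/j}\,|\hat\phi(\zeta_0)|}{\|g/\tilde w\|_{L_{q'}}\|\tilde we_{l\zeta_0}\|_{L_q}} .
\]
Take $k$-th roots, let $k\to\infty$ and then $\delta\to0$, and take the supremum over $j,h,\zeta_0$. With \eqref{triv} this gives $\liminf\gamma_k^{1/k}/a_k\ge q^{1/p}\Lambda$.

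\emph{Step 2. Exponentials for the potential $V$.} Let $\kappa_k^V$ be the constant $\kappa_k$ of the measure proportional to $e^{-V}d\lambda$. By duality and scaling by $(qk)^{1/p}$,
\[
\kappa_k^V=(q^{1/p}a_k)^k\sup_{h,\,\zeta\ne0}\frac{|h(\zeta)|}{|\zeta|_\infty^k\,Z_k(\re\zeta)},\qquad Z_k(y)\equiv\|e^{-kV}e_{ky}\|_{L_q} .
\]
Here $h(\zeta)=\int ge_{k\zeta}\,d\lambda$, where $g$ annihilates $\Pk$ and $\|ge^{kV}\|_{L_{q'}}\le1$. Since $|h(\zeta)|\le Z_k(\re\zeta)$, the quotient is at most $\Lambda^k$ when $|\zeta|_\infty\ge1/\Lambda$.

Fix $b>1$. For large $k$ and all $y$,
\[
Z_k(y)\le e^{kV^*(by)}\|e^{-k(1-b^{-p})V}\|_{L_q}\le e^{kV^*(by)} .
\]
Thus $h(\cdot/b)$ is admissible of order $k$, and $|h(\zeta)|\le(b\Lambda|\zeta|_\infty)^ke^{kV^*(b\re\zeta)}$. On the other hand $Z_k(y)\ge ck^{-n}e^{kV^*(y)}$ for $|y|_\infty\le1/\Lambda$, by integration over a ball of radius $1/k$ about a maximiser of $x\cdot y-V(x)$. Letting $k\to\infty$ and then $b\downarrow1$ gives
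\begin{equation}\label{kV}
\limsup_{k\to\infty}\,(\kappa_k^V)^{1/k}/a_k\le q^{1/p}\Lambda .
\end{equation}

\emph{Step 3. Passing from $V$ to $U$.} Let $\|D_kf\|_q\le1$. We use Proposition \ref{Pcore} with $Q=(V-\max_BV)_+/q$, a bounded perturbation of $V/q$, and with $t=Mk$ for a large fixed $M$. Below $A,c$ do not depend on $M$, and $k$ is large depending on $M$. All $o(k)$ terms are uniform in $f$.

We have $\tau_t\le AM^{1/p-1}a_k$ and $\sup_{K_t}|U/q-Q|=o(k)$. Hence some $P\in\Pk$ satisfies
\begin{equation}\label{s1}
\|1_{K_t}(f-P)\|_q\le e^{o(k)}\max\big(\kappa_k^V,(AM^{1/p-1}a_k)^k\big).
\end{equation}
The set $K_t$ contains $B_{2R}$ with $R=c(Mk)^{1/p}$, and $\eta(R)\ge cR^{p-1}$. So by \eqref{flow2},
\begin{equation}\label{s2}
\|1_{K_t^c}(f-\Pi_kf)\|_q\le e^{o(k)}(AM^{1/p-1}a_k)^k .
\end{equation}
Since $R_k\le Ak^{1/p}$, the bounds \eqref{eT1}, \eqref{kV} and \eqref{s1} give $\|1_{K_t}(P-\Pi_kf)\|_q\le(Aa_k)^k$. For large $M$ the ball of radius $k^{1/p}$ lies in $K_t$, and $U\le Ak$ on it. Rescaling \eqref{growth} to this ball yields
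\[
|(P-\Pi_kf)(x)|\le(Aa_k)^k(1+u)^k,\qquad u\equiv|x|k^{-1/p} .
\]
Outside $K_t$ we have $u\ge cM^{1/p}$ and $U\ge cku^p$. Therefore
\begin{equation}\label{s3}
\|1_{K_t^c}(P-\Pi_kf)\|_q\le(Ae^{-cM}a_k)^k .
\end{equation}
Choose $M$ so large that $AM^{1/p-1}$ and $Ae^{-cM}$ are less than $q^{1/p}\Lambda$. Adding \eqref{s1}--\eqref{s3} and using \eqref{kV}, we conclude that $\limsup\gamma_k^{1/k}/a_k\le q^{1/p}\Lambda$.
\end{proof}

\noindent\textbf{Examples.} Let $n\ge2$ and $1\le q<\infty$. For the uniform measure on $B$, Theorem \ref{T3} gives $\gamma_k\approx(n/2)^{k/2}/k!$. For $U=|x|^p+\mathrm{const}$ with $p\ge2$, it gives
\[
c_{k,q}^{1/q}\approx\frac{(n/2)^{k/2}}{k!}\,\Gamma\Big(\frac{kq+n}p\Big)^{1/q} .
\]
Comparison with Theorem \ref{T4} shows that
\[
\Lambda(|x|^p)=e\sqrt{n/2}\;(pe)^{-1/p}\qquad(n\ge2,\ p\ge2).
\]
We have not evaluated $\Lambda(|x|^p)$ for $1<p<2$.

Theorem \ref{T4} applies to every polynomial $U$ whose leading homogeneous part is convex and positive away from the origin. For instance, for the nonconvex potential $U=(|x|^2-1)^2+\mathrm{const}$ and $n\ge2$,
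\[
\lim_{k\to\infty}k^{3/4}\,c_{k,q}^{1/(kq)}=e\sqrt{\frac n2}\,\Big(\frac q{4e}\Big)^{1/4}.
\]

\end{document}
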